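\documentclass[11pt, a4paper]{article}

\usepackage[margin = 1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}
\usepackage[linesnumbered,noend,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Auction}{\textnormal{\textsc{Auction}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
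\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\hel}{hel}

\title{Weighted Matroid Intersection \\ with $\tO(n/\eps)$ Independence Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the number of independence-oracle queries needed to find a $(1-\eps)$-approximate maximum-weight common independent set of two matroids on $n$ elements. Terao~['26] recently showed that $O(n\eps^{-2}\log^2 n)$ queries suffice. Every previous bound that is nearly linear in $n$ for all ranks is at least quadratic in $1/\eps$, even in the unweighted case.

We give a Las Vegas algorithm that makes $O(n\eps^{-1}\log^9 n)$ independence queries in expectation, for arbitrary nonnegative weights. Up to logarithmic factors, this matches the bound that Huang--Kobayashi~['26] obtained with the stronger rank oracle. The algorithm is an auction with reversible price updates and a small amount of noise. An entropy argument shows that its rounds can be carried out with few queries, and an isolation step turns its fractional outcome into an integral solution.
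\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of weighted matroid intersection consists of two matroids $\M_1=(E,\cI_1)$ and $\M_2=(E,\cI_2)$ and weights $w\in\R_+^E$. The task is to choose a set $S\in\cI_1\cap\cI_2$ whose total weight $w(S)$ is as large as possible. We access the matroids through independence queries, each of which asks whether one given set belongs to $\cI_i$, and we measure an algorithm by the number of such queries. Throughout, $n:=|E|$, and $r$ is the largest size of a common independent set. It is now known that a $(1-\eps)$-approximation can be found with a number of queries nearly linear in $n$. This paper concerns the dependence on $\eps$.

\subsection{Previous Work}

\subparagraph*{Unweighted Matroid Intersection.}
Cunningham's algorithm~\cite{Cun86}, stopped early, gives a $(1-\eps)$-approximation with $O(nr/\eps)$ independence queries~\cite{CQ16}. Chakrabarty--Lee--Sidford--Singla--Wong~\cite{CLSSW19} obtained the bound $\tO(n^{3/2}/\eps^{3/2})$,\footnote{We use $\tO$ to hide powers of $\log n$.} and Blikstad~\cite{Bli21} lowered it to $\tO(n\sqrt r/\eps)$. With randomization, Quanrud~\cite{Qua24} achieved $\tO(n/\eps+r^{3/2}/\eps^3)$, and Blikstad--Tu~\cite{BT25} achieved $\tO(n/\eps+r/\eps^5)$, the first bound nearly linear in $n$ for all $r$. Huang--Kobayashi~\cite{HK26} then gave a deterministic auction algorithm with $O(n\eps^{-2}\log r)$ queries.

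\subparagraph*{Weighted Matroid Intersection.}
With weights, Huang--Kakimura--Kamiyama~\cite{HKK19} and Chekuri--Quanrud~\cite{CQ16} gave $(1-\eps)$-approximations with $\tO(nr^{3/2}/\eps)$ and $\tO(nr/\eps^2)$ independence queries, respectively. Quanrud's randomized algorithm~\cite{Qua24} needs $\tO(n/\eps+r^{3/2}/\eps^4)$ queries. Dudeja--Grilnberger~\cite{DG26} reduced the weighted problem to the unweighted one at a cost exponential in $1/\eps$. The work closest to ours is that of Terao~\cite{Ter26}, who extended the auction of Huang--Kobayashi to a deterministic algorithm with $O(n\eps^{-2}\log^2 n)$ queries. For integer weights bounded by $W$, Ene--Nguyen~\cite{EN26} recently gave a randomized exact algorithm with $\tO(nr\log W)$ queries.

\subparagraph*{Algorithms in the Rank-Oracle Model.}
If the oracle reports the rank of the queried set, a linear dependence on $1/\eps$ is known. A $(1-\eps)$-approximation takes $O(n\eps^{-1}\log n)$ rank queries, both without weights~\cite{CLSSW19} and with weights~\cite{HK26}. These algorithms use binary search to find an element that extends a given independent set. With an independence oracle, one such search can cost $\Omega(n)$ queries.

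\subsection{Our Result}

We show that the independence oracle also admits a linear dependence on $1/\eps$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an instance of weighted matroid intersection and $\eps\in(0,1)$, always returns a $(1-\eps)$-approximate solution and makes $O(n\eps^{-1}\log^9 n)$ independence-oracle queries in expectation.
\end{theorem}

This saves a factor of $1/\eps$, up to logarithms, over the weighted bound of~\cite{Ter26} and also over the unweighted bound of~\cite{HK26}. For example, if $r=\Theta(n)$ and $\eps=n^{-1/2}$, all the independence-query bounds above for the weighted problem are at least quadratic in $n$, whereas ours is $\tO(n^{3/2})$. Unlike the algorithm of~\cite{Ter26}, ours is randomized. We have not optimized the logarithmic factors, and our bound is below $n\eps^{-2}\log^2n$ when $\eps=o(\log^{-7}n)$. The computation outside the oracle takes polynomially many arithmetic operations, but is not nearly linear.

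The auctions in~\cite{BT25,HK26,Ter26} run for at least about $\eps^{-2}$ rounds and scan all elements in each round. Our auction has even more rounds, but its prices move slowly, so an element needs attention only while its price is close to the value at which it would enter the current base. The difficulty is that an auction tends to push prices toward exactly these values. We prevent this by making the update \emph{reversible} and adding heavy-tailed noise. Noise added to a predictable coordinate raises the entropy of the state, and a reversible update cannot lower it again. Since the entropy is always $O(n\log n)$, the prices are hard to predict in most rounds, and so they are rarely near their critical values.

The auction yields only a fractional solution. The lack of an efficient rounding procedure is a known obstacle to this kind of approach; see the discussion in~\cite[Section~1]{BT25}. We repeat the auction at geometrically decreasing scales and use the resulting precise prices to split both matroids into direct sums. After $O(\log n)$ such phases, the summands overlap in the pattern of a forest, and the remaining instance can be solved exactly with $O(n)$ queries.

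Several ingredients come from earlier work. Weight splitting is due to Frank~\cite{Fra81}. Keeping one base per matroid and adjusting prices where the bases disagree, together with scaling, appears in~\cite{FZ95,SI95,BT25}. Averages of greedy solutions were used for fractional matroid intersection in~\cite{CLSSW19}. Without the noise, our update is a smoothed form of fictitious play~\cite{Bro51} and is essentially the double averaging method of Nesterov--Shikhman~\cite{NS15}. Controlling the smoothness of a distribution by entropy increments is a known technique in probability~\cite{GPV88,BDKY15}. Our recursion over time intervals is modeled on Eppstein's offline spanning tree algorithm~\cite{Epp94}. Doubling the girth in each phase is the isolation technique of Fenner--Gurjar--Thierauf~\cite{FGT16}, which Gurjar--Thierauf~\cite{GT17} extended to matroid intersection. To our knowledge, the use of reversibility and entropy to save oracle queries is new, as is the resulting rounding procedure.

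\section{Preliminary}\label{sec:prelim}

\subsection{Notation}\label{sec:notation}

\paragraph*{Basic Notation.}
For vectors $x$ and $y$, the inner product is $x\cdot y$. The product $xy$, inequalities, minima, and maxima are taken coordinatewise. We write $\chi_S$ for the indicator vector of $S$ and put $x(S):=x\cdot\chi_S$. The vector $x[e\gets v]$ is $x$ with its $e$-coordinate replaced by $v$. Let $\clip(v):=\max\{-1,\min\{1,v\}\}$. Logarithms without a base are natural.

\paragraph*{Matroid.}
We use standard terminology~\cite{Sch03}. The restriction of $\M$ to $U$ is $\M|U$, and the contraction by $U$ is $\M/U$. The \emph{independent set polytope} of $\M$ is the convex hull of the indicator vectors of its independent sets. If it contains $x$, then it contains every $y$ with $0\le y\le x$.

\paragraph*{Weighted Matroid Intersection.}
Let $\opt$ be the maximum weight of a common independent set. We normalize the instance as follows.
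\begin{itemize}[leftmargin=*]
\item With $2n$ queries we delete the loops of both matroids. If no positive weight remains, we return $\emptyset$. Otherwise we scale so that $\max_e w(e)=1$. Then $\opt\ge1$.
\item We assume that $n$ exceeds a sufficiently large absolute constant and that $\eps\ge n^{-2}$. In the other cases, the exact $O(nr^2)$-query algorithm of~\cite{BCG86} already meets the bound of Theorem~\ref{thm:main}.
\item We add $n$ dummy elements of weight zero, obtaining a ground set $V$ of size $N:=2n$. A set $X\subseteq V$ is declared independent in the $i$-th matroid if $|X|\le n$ and $X\cap E\in\cI_i$. This standard padding gives two matroids of rank $n$, and a query to either costs at most one original query. The optimum is unchanged and is attained by a common \emph{base} $B^*$.
\end{itemize}
From now on, $\M_1$ and $\M_2$ denote the padded matroids. Define $\lambda(e):=w(e)+1/n$ for $e\in V$. Then
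\begin{equation}\label{eq:lambda}
\lambda(V)\le N,\qquad\text{and}\qquad \lambda(S)\le\opt+1\le2\,\opt\quad\text{for every common independent set }S.
\end{equation}

\paragraph*{Ordered Partitions.}
Let $\M$ be a matroid of rank $n$ on $V$, and let $\cA=(A_1,\dots,A_k)$ be an ordered partition of $V$ into nonempty \emph{blocks}. With $U_j:=A_1\cup\dots\cup A_j$, define
\[
\M^{\cA}:=\bigoplus_{j=1}^k(\M|U_j)/U_{j-1}.
\]
The bases of $\M^{\cA}$ are exactly the bases $B$ of $\M$ with $|B\cap U_j|=\rank(U_j)$ for all $j$. We denote this family by $\cB(\cA)$. In particular, a set independent in $\M^{\cA}$ is independent in $\M$.

For $x\in\R^V$, the \emph{$x$-order} lists $A_1,\dots,A_k$ in turn and sorts each block by non-increasing $x$. Ties are broken by a linear order on $V$ that is fixed once and for all. The \emph{greedy base} $B(x)$ consists of the elements that are not spanned in $\M$ by their predecessors in the $x$-order. For every prefix $U$ of this order, $B(x)\cap U$ is a maximal independent subset of $U$. Hence $B(x)\in\cB(\cA)$.

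For $\tau>0$, the \emph{$(x,\tau)$-refinement} of $\cA$ is obtained by listing $V$ in the $x$-order and cutting each block wherever two consecutive elements differ in $x$ by more than $\tau$. Any two elements of a resulting block $A$ differ in $x$ by at most $|A|\tau$.

\subsection{Basic Properties}

\begin{lemma}[Edmonds~\cite{Edm70}; see {\cite[Section~41.4]{Sch03}}]\label{lem:edmonds}
A vector that lies in the independent set polytopes of two matroids is a convex combination of indicator vectors of their common independent sets.
\end{lemma}

In the next three statements, $\M$ and $\cA$ are fixed as above.

\begin{lemma}\label{lem:refine}
Let $x\in\R^V$, and let $\cA'$ be the $(x,\tau)$-refinement of $\cA$. Then $B(x)\in\cB(\cA')\subseteq\cB(\cA)$. For $B\in\cB(\cA)$, the difference $x(B(x))-x(B)$ lies in $[0,nN\tau]$ if $B\in\cB(\cA')$, and exceeds $\tau$ otherwise. In particular, $B(x)$ maximizes $x$ over $\cB(\cA)$.
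\end{lemma}
\begin{proof}
The first claim follows from the definitions. Let $e_1,\dots,e_N$ be the $x$-order and let $V_m:=\{e_1,\dots,e_m\}$. Summation by parts gives
\[
x(B(x))-x(B)=\sum_{m=1}^{N-1}\bigl(x(e_m)-x(e_{m+1})\bigr)\bigl(\rank(V_m)-|B\cap V_m|\bigr).
\]
The second factor is an integer in $[0,n]$. It vanishes if $e_m$ ends a block of $\cA$, and for every other $m$ the first factor is nonnegative. If $B\in\cB(\cA')$, the second factor also vanishes at the new cuts, so each term is at most $n\tau$. Otherwise it is positive at some new cut, and that term exceeds $\tau$.
\end{proof}

For vectors $\ell\le u$, define the \emph{candidate set}
\[
D(\ell,u):=\{e\in V\mid e\in B(\ell[e\gets u(e)])\}.
\]

\begin{observation}\label{obs:mono}
If $e\in B(x)$, $x'(e)\ge x(e)$, and $x'(f)\le x(f)$ for all $f\ne e$, then $e\in B(x')$. Consequently, $\ell\le\ell'\le u'\le u$ implies $B(\ell')\subseteq D(\ell',u')\subseteq D(\ell,u)$.
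\end{observation}
\begin{proof}
Every predecessor of $e$ in the $x'$-order is also a predecessor of $e$ in the $x$-order.
\end{proof}

The next lemma uses the binary search of~\cite{Ngu19,CLSSW19}. Its cost depends only on the number of candidates \emph{outside} a base, and it is zero if there are none.

\begin{lemma}\label{lem:update}
Let $\ell\le\ell'\le u'\le u$. The sets $B(\ell)$ and $D(\ell,u)$ can be computed with $2N$ independence queries to $\M$. Given these two sets, $B(\ell')$ and $D(\ell',u')$ can be computed with $O((|D(\ell,u)|-n)\log N)$ queries.
\end{lemma}
\begin{proof}
The greedy algorithm finds $B(\ell)$ with $N$ queries. For $e\notin B(\ell)$, the predecessors of $e$ in the $\ell[e\gets u(e)]$-order form a prefix $U$ of the $\ell$-order. Thus $e\in D(\ell,u)$ if and only if $(B(\ell)\cap U)\cup\{e\}$ is independent, which takes one query.

For the second claim, start with $B:=B(\ell)$ and process each $f\in D(\ell,u)\setminus B(\ell)$ as follows. Sort $B\cup\{f\}$ in the $\ell'$-order, find its shortest dependent prefix by binary search, and let $f'$ be the last element of this prefix. Replace $B$ by $(B\cup\{f\})\setminus\{f'\}$. The element $f'$ is the last element of the unique circuit in $B\cup\{f\}$. So the new set is a base, and $f'\notin B(\ell')$. Since $B(\ell')\subseteq D(\ell,u)$ and no element of $B(\ell')$ is discarded, the final base is $B(\ell')$. By Observation~\ref{obs:mono}, we then obtain $D(\ell',u')$ by applying the one-query test to the $|D(\ell,u)|-n$ elements of $D(\ell,u)\setminus B(\ell')$.
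\end{proof}

Finally, we need a bound on the number of short cycles. Two parallel edges count as a cycle of length two.

\begin{lemma}[following~\cite{FGT16}]\label{lem:cycles}
Let $g\ge1$. A bipartite multigraph with $N$ edges and no cycle of length at most $g$ has at most $(2N)^4$ cycles of length at most $2g$.
\end{lemma}
\begin{proof}
Orient a cycle of length $k\le2g$. If $k\le4$, list its directed edges in order, repeating the last one to get four entries. Otherwise list four of its directed edges in order, spaced so that each of the four paths between them has at most $\lceil(k-4)/4\rceil\le g/2$ edges. Two nodes are joined by at most one path with at most $g/2$ edges, since two such paths would contain a cycle of length at most $g$. Hence the list determines the cycle.
\end{proof}

\section{The Algorithm}\label{sec:algo}

\subsection{Prices and Noise}

The algorithm keeps an ordered partition $\cA_i$ for each matroid $\M_i$. We write $\cB_i$ for the base family of $\M_i^{\cA_i}$, and $B_i(x)$ for the greedy base defined by $\M_i$ and $\cA_i$. The \emph{block graph} is the bipartite multigraph whose nodes are the blocks of $\cA_1$ on one side and the blocks of $\cA_2$ on the other. Each $e\in V$ is an edge joining the two blocks that contain it. The algorithm also keeps \emph{prices} $p=(p_1,p_2)\in\R^V\times\R^V$.

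We use the parameters
\[
H:=\lceil\log_2N\rceil,\qquad J:=14H,\qquad \tau:=N^{-13},\qquad \delta:=\frac{\eps}{2000H^2}.
\]
Let $T$ be the smallest power of $4$ with $T\ge(N/\delta)^2$, and put $L:=\log_2T$ and $\alpha:=\delta/(10L)$. Our assumptions on $n$ and $\eps$ give $\delta\ge5N^{-3}$, and hence $L=O(\log N)$.

There are two kinds of random vectors, and both are drawn afresh whenever they are used.
\begin{itemize}[leftmargin=*]
\item The \emph{noise} consists of independent variables $\xi_t(e)$ for $t\in\{1,\dots,T\}$ and $e\in V$. For each integer $k\ge0$ with $2^k\le\alpha t$, we have $\xi_t(e)=2^k$ with probability $\alpha2^{-k}$. With the remaining probability, $\xi_t(e)=0$. There are at most $L$ such integers $k$, so $\Ex[\xi_t(e)]\le\alpha L\le1$. Put $Z_t:=\xi_1+\dots+\xi_t$. The noise is \emph{good} if $Z_t(e)\le\delta t$ for all $t$ and $e$.
\item A \emph{perturbation} $\zeta\in\R^V$ has independent coordinates, each uniform on the set $\{5N\tau m\mid m=0,1,\dots,N^8-1\}$. Thus $0\le\zeta(e)\le5N^{-4}\le\delta/N$.
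\end{itemize}

\subsection{Algorithm Description}

The main subroutine is Algorithm~\ref{alg:auction}, whose iterations we call \emph{rounds}. One can think of two bidders, each of whom picks the base of largest total price in every round. The value $P_t(e)$ records how many more times the first bidder has picked $e$ than the second. While it is positive, $Y_t(e)$ decreases, which makes $e$ less attractive to the first bidder and more attractive to the second. The noise acts as a small discount on both sides. The \emph{radius} $R$ limits how far the prices can move.

\begin{algorithm}[t]
\caption{$\Auction(p,R)$, run with the current partitions $\cA_1$ and $\cA_2$}\label{alg:auction}
\KwInput{Prices $p=(p_1,p_2)$ and a radius $R>0$}
\KwOutput{New prices, or failure}
Draw the noise $\xi_1,\dots,\xi_T$\;
\lIf{the noise is not good}{\textbf{fail}}
$P_0\gets0$, \ $Y_0\gets0$\;
\For{$t\gets1$ \KwTo $T$}{
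  $y_t(e)\gets-\clip\bigl(P_{t-1}(e)/\sqrt T\bigr)$ for each $e\in V$\;
  $Y_t\gets Y_{t-1}+y_t$\;
  $x_{1,t}\gets p_1+R\lambda\,(Y_t-Z_t)/t$, \quad $x_{2,t}\gets p_2+R\lambda\,(-Y_t-Z_t)/t$\;
  $P_t\gets P_{t-1}+\chi_{B_1(x_{1,t})}-\chi_{B_2(x_{2,t})}$\;
}
\Return{$(x_{1,T},x_{2,T})$}\;
\end{algorithm}

\begin{algorithm}[t]
\caption{Weighted Matroid Intersection with $\tO(n/\eps)$ Independence Queries}\label{alg:main}
\KwInput{The normalized instance $(\M_1,\M_2,w)$ and $\eps$}
\KwOutput{A common independent set, or failure}
$\cA_1\gets(V)$, \ $\cA_2\gets(V)$\;
$p\gets\Auction((w,0),2)$\;
\For{$h\gets1$ \KwTo $H$}{
  Draw a perturbation $\zeta$ and set $p_1\gets p_1+\zeta$\;
  \For{$j\gets0$ \KwTo $J-1$}{
    $p\gets\Auction(p,2^{-j})$\;
  }
  Replace $\cA_i$ by its $(p_i,\tau)$-refinement for $i=1,2$\;
  $p\gets(0,0)$\;
}
\lIf{the block graph has a cycle}{\textbf{fail}}
\Return{a maximum-weight common independent set of $\M_1^{\cA_1}$ and $\M_2^{\cA_2}$}\;
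\end{algorithm}

The whole procedure is Algorithm~\ref{alg:main}. We call an iteration of its outer loop a \emph{phase}. The first phase restricts both matroids to bases that are nearly optimal for an approximate splitting of $w$. The later phases simplify the block graph. If any step fails, we restart Algorithm~\ref{alg:main} with fresh randomness. Section~\ref{sec:query} explains how the greedy bases and the final set are computed.

\section{Analysis}\label{sec:analysis}

For the current partitions, a \emph{fractional pair} is a pair $a=(a_1,a_2)$ in which $a_i$ is a convex combination of indicator vectors of bases in $\cB_i$. Let $Q$ be the set of fractional pairs. For $a\in Q$ and prices $p$, define
\begin{align*}
\underline a&:=\min\{a_1,a_2\}, & \mis(a)&:=\sum_{e\in V}\lambda(e)\,|a_1(e)-a_2(e)|,\\
\ip pa&:=p_1\cdot a_1+p_2\cdot a_2, & F(p)&:=\max_{b\in Q}\ip pb,
\end{align*}
and $\gap(p,a):=F(p)-\ip pa\ge0$. We call $\mis(a)$ the \emph{mismatch} of $a$. The quantity that we track is
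\[
\mu(p,R):=\min_{a\in Q}\Bigl(\mis(a)+\frac{\gap(p,a)}{R}\Bigr).
\]
In Sections~\ref{sec:useful}--\ref{sec:ratio}, we consider an execution that does not fail.

\subsection{Useful Properties}\label{sec:useful}

\begin{observation}\label{obs:pair}
For $a\in Q$, the vector $\underline a$ is a convex combination of indicator vectors of common independent sets of $\M_1^{\cA_1}$ and $\M_2^{\cA_2}$. Moreover,
\[
w\cdot a_1\le\opt+\mis(a)\qquad\text{and}\qquad\lambda\cdot(a_1+a_2)\le4\,\opt+\mis(a).
\]
\end{observation}
\begin{proof}
Since $0\le\underline a\le a_i$ for $i=1,2$, Lemma~\ref{lem:edmonds} gives the first claim. It implies $w\cdot\underline a\le\opt$ and, by~\eqref{eq:lambda}, $\lambda\cdot\underline a\le2\,\opt$. Now use $w\cdot(a_1-\underline a)\le\mis(a)$ and $\lambda\cdot(a_1+a_2)=2\lambda\cdot\underline a+\mis(a)$.
\end{proof}

\begin{observation}\label{obs:move}
The output $q$ of $\Auction(p,R)$ satisfies
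\[
q_1=p_1+R\lambda(y-z)\qquad\text{and}\qquad q_2=p_2+R\lambda(-y-z),
\]
where $y:=Y_T/T\in[-1,1]^V$ and $z:=Z_T/T\in[0,\delta]^V$. Hence every $b\in Q$ satisfies
\begin{equation}\label{eq:move}
\ip qb\ge\ip pb-R\mis(b)-R\delta\bigl(4\,\opt+\mis(b)\bigr).
\end{equation}
\end{observation}
\begin{proof}
The ranges follow from $|y_t(e)|\le1$ and the goodness of the noise. For~\eqref{eq:move}, write
$\ip qb=\ip pb+R(\lambda y)\cdot(b_1-b_2)-R(\lambda z)\cdot(b_1+b_2)$
and apply Observation~\ref{obs:pair}.
\end{proof}

\subsection{Weight-Splitting Argument}

After the first phase, every fractional pair of small mismatch is nearly optimal. This is why the later phases can ignore the objective.

\begin{lemma}\label{lem:split}
At any time after the first phase, every $b\in Q$ satisfies
\[
w\cdot\underline b\ge(1-18\delta)\,\opt-5\mis(b).
\]
\end{lemma}
\begin{proof}
Let $p$ be the prices used for the refinement in the first phase, let $\zeta$ be the perturbation of that phase, and put $c:=p_1+p_2$. The radii of the auctions up to that point sum to at most $4$. By Observation~\ref{obs:move} and $w+\zeta\le\lambda$, we have
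\[
w-8\delta\lambda\le c\le w+\zeta\qquad\text{and}\qquad p_1,p_2\le5\lambda.
\]
Before the first refinement, $\cB_i$ consists of all bases of $\M_i$, including $B^*$. Later refinements only shrink $\cB_i$. So Lemma~\ref{lem:refine} gives $p_i\cdot b_i\ge p_i(B^*)-nN\tau$. Using $2nN\tau\le\delta$, \eqref{eq:lambda}, and $\opt\ge1$, we get
\[
\ip pb\ge c(B^*)-\delta\ge(1-17\delta)\,\opt.
\]
On the other hand,
\[
\ip pb=c\cdot\underline b+p_1\cdot(b_1-\underline b)+p_2\cdot(b_2-\underline b)\le w\cdot\underline b+\delta+5\mis(b).
\]
The two inequalities give the claim.
\end{proof}

\subsection{Progress in One Auction}

\begin{lemma}\label{lem:auction}
Let $q$ be the output of $\Auction(p,R)$. There is $a\in Q$ such that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\mis(a)\le\bigl(\ip pa-\ip pb\bigr)/R+(1+\delta)\mis(b)+5\delta\,\opt$ for every $b\in Q$, and
\item $\gap(q,a)\le R\delta\bigl(5\,\opt+\mis(a)\bigr)$.
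\end{enumerate}
\end{lemma}
\begin{proof}
Write $x_t:=(x_{1,t},x_{2,t})$ and $x_0:=p$. Let $a^t\in Q$ be the pair of indicator vectors of the two greedy bases in round $t$, and let $a:=\frac1T\sum_ta^t$. Put $\Delta_t:=P_t-P_{t-1}=a^t_1-a^t_2$.

By Lemma~\ref{lem:refine}, $F(x_t)=\ip{x_t}{a^t}$. Also $F(x_{t-1})\ge\ip{x_{t-1}}{a^t}$. Therefore
\begin{equation}\label{eq:step}
tF(x_t)-(t-1)F(x_{t-1})\le\ip{tx_t-(t-1)x_{t-1}}{a^t}\le\ip p{a^t}+R\sum_{e}\lambda(e)y_t(e)\Delta_t(e),
\end{equation}
where the second inequality drops the nonpositive term $-R(\lambda\xi_t)\cdot(a^t_1+a^t_2)$.

Let $\psi(s):=\int_0^s\clip(v/\sqrt T)\,dv$. Then $\psi(s)\ge|s|-\sqrt T/2$, the derivative $\psi'$ is $T^{-1/2}$-Lipschitz, and $y_t(e)=-\psi'(P_{t-1}(e))$. Since $|\Delta_t(e)|\le1$,
\[
\psi(P_t(e))\le\psi(P_{t-1}(e))-y_t(e)\Delta_t(e)+\frac1{2\sqrt T}.
\]
Summing over $t$ gives $\sum_ty_t(e)\Delta_t(e)\le-|P_T(e)|+\sqrt T$. We now sum~\eqref{eq:step} over $t$ and divide by $T$. As $P_T=T(a_1-a_2)$ and $\lambda(V)/\sqrt T\le\delta\le\delta\,\opt$, we obtain
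\begin{equation}\label{eq:dual}
F(q)\le\ip pa-R\mis(a)+R\delta\,\opt.
\end{equation}
Claim~(a) follows from~\eqref{eq:dual}, \eqref{eq:move}, and $\ip qb\le F(q)$. Claim~(b) follows by subtracting~\eqref{eq:move} with $b=a$ from~\eqref{eq:dual}.
\end{proof}

It follows that halving the radius costs only a small additive term.

\begin{lemma}\label{lem:halve}
Let $q$ be the output of $\Auction(p,R)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For the first auction of Algorithm~\ref{alg:main}, we have $\mu(q,1)\le22\delta\,\opt$.
\item If $\mu(p,R)\le\opt$, then $\mu(q,R/2)\le\mu(p,R)+20\delta\,\opt$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a$ be the pair given by Lemma~\ref{lem:auction}.

(a) Here $p=(w,0)$ and $R=2$, and $b:=(\chi_{B^*},\chi_{B^*})$ belongs to $Q$. Observation~\ref{obs:pair} gives $\ip pa-\ip pb\le\mis(a)$. So Lemma~\ref{lem:auction}(a) gives $\mis(a)\le\mis(a)/2+5\delta\,\opt$, that is, $\mis(a)\le10\delta\,\opt\le\opt$. Lemma~\ref{lem:auction}(b) then gives $\gap(q,a)\le12\delta\,\opt$.

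(b) Let $b$ attain $\mu(p,R)$, so that $\mis(b)\le\opt$. Since $\ip pa-\ip pb\le\gap(p,b)$, Lemma~\ref{lem:auction}(a) gives $\mis(a)\le\mu(p,R)+6\delta\,\opt\le2\,\opt$. Lemma~\ref{lem:auction}(b) then gives $\gap(q,a)/(R/2)\le14\delta\,\opt$.
\end{proof}

\subsection{Approximation Ratio}\label{sec:ratio}

\begin{proposition}\label{prop:approx}
If Algorithm~\ref{alg:main} does not fail, it returns a common independent set of $\M_1$ and $\M_2$ of weight at least $(1-\eps)\,\opt$.
\end{proposition}
\begin{proof}
We show by induction on $h=0,1,\dots,H$ that, after $h$ phases,
\begin{equation}\label{eq:inv}
\mu(p,1)\le\bigl(22+h(20J+1)\bigr)\delta\,\opt.
\end{equation}
For $h\le H$, the right-hand side is at most $303H^2\delta\,\opt\le\opt$. So the hypothesis of Lemma~\ref{lem:halve}(b) holds in each application below. The case $h=0$ is Lemma~\ref{lem:halve}(a).

Consider a phase. Adding $\zeta$ increases every gap by at most $\zeta(V)\le\delta\le\delta\,\opt$. By $J$ applications of Lemma~\ref{lem:halve}(b), the prices $p$ just before the refinement in phase $h$ satisfy
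\[
\mu(p,2^{-J})\le\bigl(22+h(20J+1)\bigr)\delta\,\opt.
\]
Let $b$ attain this value of $\mu$. Write $b_i$ as a convex combination of bases in $\cB_i$, and let $\beta_i$ be the total coefficient of the bases that the refinement removes from $\cB_i$. By Lemma~\ref{lem:refine}, $\gap(p,b)\ge(\beta_1+\beta_2)\tau$. Replace each of these bases by $B_i(p_i)$, which is not removed. This changes each coordinate of $b_i$ by at most $\beta_i$. We obtain a fractional pair $b'$ for the refined partitions with
\[
\mis(b')\le\mis(b)+\lambda(V)(\beta_1+\beta_2)\le\mis(b)+\frac N\tau\gap(p,b)\le\mis(b)+2^J\gap(p,b),
\]
where we used $N/\tau=N^{14}\le2^J$. The last expression is $\mu(p,2^{-J})$. After the prices are reset to zero, all gaps vanish, so $b'$ proves~\eqref{eq:inv}.

Thus the final partitions admit $b\in Q$ with $\mis(b)\le303H^2\delta\,\opt$. By Lemma~\ref{lem:split},
\[
w\cdot\underline b\ge(1-18\delta-1515H^2\delta)\,\opt\ge(1-\eps)\,\opt.
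\]
By Observation~\ref{obs:pair}, some common independent set of $\M_1^{\cA_1}$ and $\M_2^{\cA_2}$ has weight at least $w\cdot\underline b$. The output is at least as heavy, and it is independent in $\M_1$ and $\M_2$.
\end{proof}

\subsection{Success Probability}

For the probability estimates here and in Section~\ref{sec:query}, we imagine that Algorithm~\ref{alg:auction} continues even if the noise is not good. All its variables are then always defined, and we never condition on goodness.

\begin{proposition}\label{prop:success}
Algorithm~\ref{alg:main} fails with probability at most $1/2$.
\end{proposition}
\begin{proof}
We begin with the noise. For $s\le t$, we have $0\le\xi_s(e)\le\alpha t$ and $\Ex[\xi_s(e)]\le\alpha L$. Since $\exp(v)\le1+2v$ on $[0,1]$, it follows that $\Ex[\exp(\xi_s(e)/(\alpha t))]\le\exp(2L/t)$. By independence and Markov's inequality,
\[
\Pr[Z_t(e)>\delta t]\le\exp(2L-\delta/\alpha)=\exp(-8L)\le T^{-8}.
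\]
As $T\ge N^2$, the noise of one auction fails to be good with probability at most $NT^{-7}\le N^{-13}$.

We next consider the block graph. Suppose that at the start of a phase it has no cycle of length at most $g$. Call this graph $G$, and let $G'$ be the block graph at the end of the phase. We claim that $G'$ has a cycle of length at most $2g$ with probability at most $16N^{-4}$.

Let $e_1,\dots,e_k$ be the edges of such a cycle in order, and let $p$ be the prices used in the refinement. For each $i$, the new blocks of $\cA_i$ on the cycle group its edges into consecutive pairs. A pair in a block $A$ differs in $p_i$ by at most $|A|\tau$, and these blocks are disjoint. Hence
\begin{equation}\label{eq:cycle}
\Bigl|\sum_{m=1}^k(-1)^m(p_1+p_2)(e_m)\Bigr|\le2N\tau.
\end{equation}
The graph $G$ arises from $G'$ by merging nodes, so $e_1,\dots,e_k$ is a closed walk in $G$ with no repeated edge. If it visited a node twice, it would split into two such walks, and the shorter one would contain a cycle of length at most $g$. So it is a cycle of $G$. By Lemma~\ref{lem:cycles}, $G$ has at most $16N^4$ cycles of length at most $2g$.

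Fix one of them, and condition on the earlier phases and on all the noise of this phase. An auction of radius $R$ changes $p_1+p_2$ by exactly $-2R\lambda Z_T/T$, which does not depend on $\zeta$. Thus $p_1+p_2$ in~\eqref{eq:cycle} is a fixed vector plus $\zeta$. Given the other coordinates of $\zeta$, inequality~\eqref{eq:cycle} confines $\zeta(e_1)$ to an interval of length $4N\tau$. This interval contains at most one of the $N^8$ possible values. A union bound proves the claim.

Initially there is no cycle of length at most $1$. So, except with probability $16HN^{-4}$, the final block graph has no cycle of length at most $2^H$. It has only $N\le2^H$ edges, and is then a forest. In total, the failure probability is at most $(1+HJ)N^{-13}+16HN^{-4}\le1/2$.
\end{proof}

\section{Query Complexity}\label{sec:query}

It remains to implement the algorithm. We first show that the coordinates of $Z_t$ are hard to predict (Lemma~\ref{lem:entropy}), and then use this to run a whole auction with $\tO(N/\delta)$ queries (Lemma~\ref{lem:query}). We need the following elementary inequality.

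\begin{lemma}\label{lem:sobolev}
Let $\varphi\colon\Z\to\R$ have finite support, and let $K\ge0$ be an integer. Then
\[
\max_z\varphi(z)^2\le2^{1-K}\sum_z\varphi(z)^2+\frac K2\sum_{k=0}^{K-1}2^{-k}\sum_z\bigl(\varphi(z)-\varphi(z+2^k)\bigr)^2.
\]
\end{lemma}
\begin{proof}
Fix $z_0$, and let $m_k$ be the average of $\varphi$ over $\{z_0,\dots,z_0+2^k-1\}$. Then
\[
m_k-m_{k+1}=2^{-k-1}\sum_{z=z_0}^{z_0+2^k-1}\bigl(\varphi(z)-\varphi(z+2^k)\bigr).
\]
The Cauchy--Schwarz inequality gives $(m_k-m_{k+1})^2\le2^{-k-2}\sum_z(\varphi(z)-\varphi(z+2^k))^2$ and $m_K^2\le2^{-K}\sum_z\varphi(z)^2$. Since $\varphi(z_0)=m_K+\sum_{k<K}(m_k-m_{k+1})$, we also have $\varphi(z_0)^2\le2m_K^2+2K\sum_{k<K}(m_k-m_{k+1})^2$. Substituting the first two bounds into the third proves the lemma.
\end{proof}

Fix the input and the partitions of one auction. Its \emph{state} in round $t$ is $\Sigma_t:=(P_{t-1},Y_t,Z_t)$, which is a function of $\xi_1,\dots,\xi_t$. Let $\Sigma_t^{-e}$ be the state with the single coordinate $Z_t(e)$ omitted, and define
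\[
\gamma_t(e):=\sum_\omega\max_{z\in\Z}\Pr\bigl[\Sigma_t^{-e}=\omega,\ Z_t(e)=z\bigr].
\]
This is the best probability of guessing $Z_t(e)$ from the rest of the state. The following bound is the key to our result. Although the sum ranges over all $T$ rounds, it depends on $T$ only through $L=\log_2T$.

\begin{lemma}\label{lem:entropy}
We have $\sum_{t=1}^T\sum_{e\in V}\gamma_t(e)=O(NL^3/\delta)$.
\end{lemma}
\begin{proof}
For finitely supported distributions $\nu$ and $\nu'$, let $\Ent(\nu)$ be the Shannon entropy, let $\KL(\nu\|\nu')$ be the relative entropy, and let
\[
\hel(\nu,\nu'):=\sum_s\Bigl(\sqrt{\nu(s)}-\sqrt{\nu'(s)}\Bigr)^2.
\]
The function $\hel$ is jointly convex, and its square root is a metric. Applying $-\log v\ge1-v$ with $v=\sqrt{\nu'(s)/\nu(s)}$ shows that $\KL(\nu\|\nu')\ge\hel(\nu,\nu')$. For a distribution $\nu$ on triples $(P,Y,Z)$, let $\nu^{e,d}$ be its translate obtained by adding $d$ to $Z(e)$. Let $\nu_t$ be the distribution of $\Sigma_t$.

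\emph{The total entropy increase.}
We pass from $\Sigma_t$ to $\Sigma_{t+1}$ in two stages. The first is the deterministic map
\[
(P_{t-1},Y_t,Z_t)\longmapsto(P_t,Y_{t+1},Z_t).
\]
This map is injective. Indeed, $P_t$ determines $y_{t+1}$, so we can recover $Y_t=Y_{t+1}-y_{t+1}$. Then $Y_t$ and $Z_t$ determine the two greedy bases of round $t$, so we can recover $P_{t-1}$ from $P_t$. Hence this stage preserves entropy.

The second stage adds the variables $\xi_{t+1}(e)$ to $Z$, one element at a time. In the same way, $\Sigma_1$ arises from the constant triple $(0,0,0)$. Let $\eta_t(e)$ be the change in entropy caused by adding $\xi_t(e)$. Every coordinate of $\Sigma_T$ is a multiple of $T^{-1/2}$ of absolute value at most $T^2$. Therefore
\begin{equation}\label{eq:budget}
\sum_{t,e}\eta_t(e)=\Ent(\nu_T)=O(NL).
\end{equation}

\emph{The increase in one step.}
Fix $t$ and $e$. Let $\pi_d:=\Pr[\xi_t(e)=d]$, and let $\nu$ be the distribution just before $\xi_t(e)$ is added. By independence, the distribution just after is $\nu'=\sum_d\pi_d\nu^{e,d}$. Translation preserves entropy, so
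\[
\eta_t(e)=\Ent(\nu')-\sum_d\pi_d\Ent(\nu^{e,d})=\sum_d\pi_d\KL(\nu^{e,d}\|\nu')\ge\sum_d\pi_d\hel(\nu^{e,d},\nu').
\]
We have $\hel(\nu^{e,d},\nu)\le2\hel(\nu^{e,d},\nu')+2\hel(\nu,\nu')$ and $\sum_{d\ne0}\pi_d\le2\alpha\le\pi_0$. Hence
\[
\sum_{d\ne0}\pi_d\hel(\nu^{e,d},\nu)\le2\sum_d\pi_d\hel(\nu^{e,d},\nu')\le2\eta_t(e).
\]
The distribution $\nu_t$ arises from $\nu$ by adding independent noise to $Z$, so it is a mixture of translates of $\nu$. Moreover, $\nu_t^{e,d}$ is the same mixture of translates of $\nu^{e,d}$. Joint convexity and translation invariance give $\hel(\nu_t^{e,d},\nu_t)\le\hel(\nu^{e,d},\nu)$. Let $K_t$ be the number of integers $k\ge0$ with $2^k\le\alpha t$. We have shown that
\begin{equation}\label{eq:smooth}
\sum_{k=0}^{K_t-1}2^{-k}\hel\bigl(\nu_t^{e,2^k},\nu_t\bigr)\le\frac{2\eta_t(e)}\alpha.
\end{equation}

\emph{The guessing probability.}
For each $\omega$, apply Lemma~\ref{lem:sobolev} with $K=K_t$ to
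\[
\varphi(z):=\Pr[\Sigma_t^{-e}=\omega,\ Z_t(e)=z]^{1/2},
\]
and sum over $\omega$. Using $2^{K_t}>\alpha t$, $K_t\le L$, and~\eqref{eq:smooth}, we obtain
\[
\gamma_t(e)\le2^{1-K_t}+\frac{K_t}2\sum_{k=0}^{K_t-1}2^{-k}\hel\bigl(\nu_t^{e,2^k},\nu_t\bigr)\le\frac2{\alpha t}+\frac L\alpha\,\eta_t(e).
\]
By~\eqref{eq:budget}, the sum over $t$ and $e$ is $O(NL^2/\alpha)=O(NL^3/\delta)$.
\end{proof}

\begin{lemma}\label{lem:query}
For any prices, radius, and partitions, Algorithm~\ref{alg:auction} can be implemented with an expected number of $O(N\delta^{-1}\log^5N)$ independence queries.
\end{lemma}
\begin{proof}
Queries are needed only for the greedy bases, and none are made if the noise is not good. Fix $i\in\{1,2\}$, and take greedy bases and candidate sets with respect to $\M_i$ and $\cA_i$. In this proof we abbreviate $x_{i,t}$ to $x_t$. Thus $x_t=p_i+R\lambda W_t/t$, where $W_t:=\pm Y_t-Z_t$ and the sign depends on $i$.

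\emph{Windows.}
Draw $\sigma$ uniformly from $\{0,\dots,T-1\}$, independently of the noise. For $j=0,\dots,L+1$, group the rounds $t\in\{1,\dots,T\}$ by the value of $\lfloor(t+\sigma)/2^j\rfloor$. We call the groups the \emph{windows of level $j$}. They form a tree in which each window has at most two children. The root has level $L+1$ and contains all rounds, and the windows of level $0$ are single rounds.

For a window $I=\{t,\dots,t'\}$ of level $j$, define
\[
\rho_I(e):=3\cdot2^j+Z_{t'}(e)-Z_t(e),\qquad \ell_I:=x_t-\frac{R\lambda\rho_I}t,\qquad u_I:=x_t+\frac{R\lambda\rho_I}t.
\]
Since the noise is drawn in advance, these vectors are known as soon as $x_t$ is. Suppose that the noise is good. Then $|W_s(e)|\le2s$, and every $s\in I$ satisfies
\[
\Bigl|\frac{W_s(e)}s-\frac{W_t(e)}t\Bigr|\le|W_s(e)|\,\frac{s-t}{st}+\frac{|W_s(e)-W_t(e)|}t\le\frac{3(s-t)+Z_s(e)-Z_t(e)}t\le\frac{\rho_I(e)}t.
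\]
That is, $\ell_I\le x_s\le u_I$. Let $\hat\ell_I$ be the maximum of $\ell_{I'}$, and $\hat u_I$ the minimum of $u_{I'}$, where $I'$ ranges over $I$ and its ancestors. We still have $\hat\ell_I\le x_s\le\hat u_I$ for $s\in I$, and the box $[\hat\ell_I,\hat u_I]$ lies inside the box of the parent of $I$.

\emph{Implementation.}
In round $t$, after computing $x_t$, we go through the windows $I$ that start at $t$, from the highest level to the lowest. For each, we compute $B(\hat\ell_I)$ and $D(\hat\ell_I,\hat u_I)$ by Lemma~\ref{lem:update}, starting from the two sets of its parent, or from scratch if $I$ is the root. We then obtain $B(x_t)$ from the sets of the level-$0$ window $\{t\}$ by Lemma~\ref{lem:update} with $\ell'=u'=x_t$.

The sets of each window serve as the starting point at most twice. By Observation~\ref{obs:mono}, $D(\hat\ell_I,\hat u_I)\subseteq D(\ell_I,u_I)$. So the number of queries is at most
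\begin{equation}\label{eq:cost}
2N+O(\log N)\sum_I\kappa_I,\qquad\text{where }\kappa_I:=|D(\ell_I,u_I)|-n=|D(\ell_I,u_I)\setminus B(\ell_I)|.
\end{equation}
The numbers $\kappa_I$ are defined and nonnegative for every outcome of the noise, so it suffices to bound their unconditional expectations.

\emph{The cost of one window.}
The states $\Sigma_t$ do not depend on $\sigma$. Fix $\sigma$, a window $I=\{t,\dots,t'\}$ of level $j$, and an element $e$. Condition on $\xi_{t+1},\dots,\xi_T$. This fixes $\rho_I$ and does not change the distribution of $\Sigma_t$. Now $\Sigma_t^{-e}$ determines $\ell_I(f)$ for all $f\ne e$. Hence it determines the threshold
\[
\theta:=\inf\{v\in\R\mid e\in B(\ell_I[e\gets v])\}\in[-\infty,\infty].
\]
If $e\in D(\ell_I,u_I)\setminus B(\ell_I)$, then Observation~\ref{obs:mono} gives $\ell_I(e)\le\theta\le u_I(e)$, that is,
\[
|x_t(e)-\theta|\le R\lambda(e)\rho_I(e)/t.
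\]
For each value of $\Sigma_t^{-e}$, the price $x_t(e)$ is an affine function of the integer $Z_t(e)$ with slope $-R\lambda(e)/t$. So at most $2\rho_I(e)+1$ values of $Z_t(e)$ satisfy this inequality. Its probability is therefore at most $(2\rho_I(e)+1)\gamma_t(e)$. We now remove the conditioning on the later noise. Since $\Ex[\rho_I(e)]\le4\cdot2^j$, we get
\begin{equation}\label{eq:window}
\Ex[\kappa_I\mid\sigma]\le9\cdot2^j\sum_e\gamma_t(e).
\end{equation}

\emph{The total cost.}
The $L+2$ windows that start at round $1$ contribute at most $N$ each. For $t\ge2$ and $j\le L$, a window of level $j$ starts at $t$ if and only if $2^j$ divides $t+\sigma$, which has probability $2^{-j}$. By~\eqref{eq:window} and Lemma~\ref{lem:entropy},
\[
\Ex\Bigl[\sum_I\kappa_I\Bigr]\le(L+2)N+9(L+1)\sum_{t,e}\gamma_t(e)=O(NL^4/\delta).
\]
Together with~\eqref{eq:cost} and $L=O(\log N)$, this proves the lemma.
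\end{proof}

The last line of Algorithm~\ref{alg:main} is carried out by dynamic programming.

\begin{lemma}\label{lem:forest}
If the block graph is a forest, a maximum-weight common independent set of $\M_1^{\cA_1}$ and $\M_2^{\cA_2}$ can be found with $O(N)$ independence queries.
\end{lemma}
\begin{proof}
For the $j$-th block $A$ of $\cA_i$, let $\M_A:=(\M_i|U_j)/U_{j-1}$. Compute one base $B\in\cB_i$ greedily. A set $X\subseteq A$ is independent in $\M_A$ if and only if $X\cup(B\cap U_{j-1})$ is independent in $\M_i$, so a query to $\M_A$ costs one query. We seek a heaviest edge set $S$ of the forest such that $S\cap A$ is independent in $\M_A$ at every node $A$.

With $2N$ queries, discard the edges that are loops in the matroid at either end. Root each remaining tree, and let $e_A$ be the edge from a non-root node $A$ to its parent. Let $f_0(A)$ be the largest weight of a set $S$ of edges of the subtree rooted at $A$ that satisfies the condition at every node of this subtree. For a non-root node $A$, define $f_1(A)$ in the same way, but require also that $(S\cap A)\cup\{e_A\}$ be independent in $\M_A$.

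For each child $C$ of $A$, put $w'(e_C):=w(e_C)+f_1(C)-f_0(C)$. The subtrees of different children interact only at $A$, so
\[
f_0(A)=\sum_Cf_0(C)+\max_Xw'(X),
\]
where $X$ ranges over the sets of child edges that are independent in $\M_A$. The same formula with $\M_A/\{e_A\}$ in place of $\M_A$ gives $f_1(A)$. The greedy algorithm finds each maximum with at most $|A|$ queries. We evaluate these values from the leaves upward, and then read off an optimal set from the stored maximizers. Since $\sum_A|A|=2N$, this takes $O(N)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize the instance as in Section~\ref{sec:notation}, repeat Algorithm~\ref{alg:main} until it does not fail, and remove the dummy elements from its output. By Proposition~\ref{prop:approx}, the result is always a $(1-\eps)$-approximate solution.

One attempt runs at most $1+HJ=O(\log^2n)$ auctions, and $\delta^{-1}=O(\eps^{-1}\log^2n)$. By Lemmas~\ref{lem:query} and~\ref{lem:forest}, its expected number of queries is
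\[
O(\log^2n)\cdot O(n\delta^{-1}\log^5n)+O(n)=O(n\eps^{-1}\log^9n).
\]
By Proposition~\ref{prop:success}, the $k$-th attempt takes place with probability at most $2^{1-k}$, and this event is independent of the randomness used in that attempt. So the restarts at most double the expected number of queries.
\end{proof}

\end{document}
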